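# A Short Proof of the Jongen–Rückmann Classification of One-Parameter Semi-infinite Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen and Rückmann studied one-parameter families of semi-infinite feasible sets whose index set also depends on the parameter. Among the $C^2$ data satisfying a boundedness and properness condition they found an open and dense class, and they listed what happens to the feasible set when a single bifurcation point is passed. We give an elementary, self-contained proof of this theorem. Genericity follows from Fubini's theorem, because the Fritz John equations are linear in the data. The topological changes are read off from one explicit formula, after the motion of the parameter has been exchanged for a local shift of one constraint. No transversality theorem and no earlier result on finitely constrained sets is quoted. We also settle a nongeneric case that is missing from the original list.

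**Key words:** Bifurcation point, feasible set, genericity, Mangasarian–Fromovitz constraint qualification, semi-infinite optimization

**AMS subject classification:** 90C31, 90C34

## 1. Introduction

This paper concerns the sets

$$
\begin{aligned}
Y(t)&=\{y\in\mathbb R^r\mid U(y,t)=0,\ V(y,t)\ge 0\},\\
M(t)&=\{x\in\mathbb R^n\mid H(x,t)=0,\ G(x,y,t)\ge 0\text{ for all }y\in Y(t)\},
\end{aligned}
$$

where $t\in\mathbb R$. The function $G$ is real-valued, and $H$, $U$, $V$ have $m<n$, $a<r$ and $b$ components. The data $F=(H,G,U,V)$ are of class $C^2$ throughout.

The main theorem of Jongen and Rückmann [9, Theorem 5.1 and Summary] has two parts. First, a class $\mathcal F_3$ of data with nondegenerate bifurcation points is open and dense among the data satisfying a condition called BAP. Second, for data in $\mathcal F_3$ the passage through a single bifurcation point is classified. In one case, the birth or death of a component of $Y(t)$, the change is essentially arbitrary. Here is an explicit version of [9, Example 1.1].

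EXAMPLE 1.1. Let $f_0,f_1\in C^2(\mathbb R^n,\mathbb R)$ with $\{f_0\ge0\}$ compact. Assume that the systems $f_0\ge 0$ and $f_0,f_1\ge0$ both satisfy the Mangasarian–Fromovitz condition at all their feasible points. Take $m=a=0$, $r=b=1$ and
$$V(y,t)=(\arctan t-y^2)(y-2)(y-4).$$
Let $G=f_1(x)$ for $y\le 3/2$ and $G=f_0(x)$ for $y\ge2$. Then $M(t)=\{f_0\ge0\}$ for $t<0$, and $M(t)=\{f_0\ge0,\ f_1\ge0\}$ for $t\ge0$. These data lie in $\mathcal F_3$ (Remark 5.5).

The proof in [9] is the only one we know. Its density part is a sketch based on the multi-jet transversality theorem. It also uses the genericity, normal form and deformation theorems for finitely many constraints from [8], and the stability and perturbation theorems of [4, 7]. For related work on critical points and lower level sets of an objective function see [10, 11].

Three observations make these tools unnecessary.

- The Fritz John equations of both levels are linear in the data. Counting equations and applying Fubini's theorem then gives genericity, directly for $C^2$ data. Ranks need no stratification, since multipliers that can never have a zero entry are unique.
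- If the constraint is imposed only at the regular points of $Y(t)$, one obtains a closed set $\widetilde M$. In terms of $\widetilde M$, the four conditions defining $\mathcal F_3$ say that each parameter value carries at most one singular point, and that this point is nondegenerate.
- At a bifurcation point of $M$ one may freeze $t$ and shift one constraint by a bump function instead. The sets before and after the bifurcation then coincide outside a small box. Inside it, one formula displays both the surgery and the cell attachment.

Several ingredients are borrowed. Finite-dimensional perturbations were used for genericity, together with Sard's theorem, in [3, 14]. Lemma 2.2 is the standard local reduction [5]. Lemma 3.2 is a topological version of the normal forms in [8], proved by radial rescaling in the spirit of [2]. The flow argument in Lemma 5.2 follows [4, 9, 12]; see also [1]. Shifting a critical value by a bump function goes back at least to [13, §3]. All of these are proved here in the form needed.

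We take for granted standard calculus (implicit functions, flows, partitions of unity, Fubini's theorem, Hermite interpolation), basic convexity, and the Karush–Kuhn–Tucker theorem. We also use that $C^p$ with the strong topology $C^p_s$ is a Baire space for $p\le\infty$ [6, Chapter 2].

Section 2 fixes the notation, Section 3 treats finite systems locally, Section 4 proves genericity, and Section 5 proves the main theorem. With the definitions given there, the results are as follows.

- For generic $C^p$ data, $2\le p\le\infty$, all bifurcation points are nondegenerate and lie over distinct parameter values (Theorem 4.2).
- $\mathcal F_3$ is $C_s^2$-open and dense in $C^2\cap\mathrm{BAP}$ (Theorem 5.1).
- Let $F\in\mathcal F_3$, and let $[t_1,t_2]$ carry at most one bifurcation point, lying over its interior. If $Y(\cdot)$ is lower semicontinuous there, then $M(t_1)$ and $M(t_2)$ are homeomorphic, or differ by one surgery, or differ up to homotopy by one cell (Theorem 5.4).

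One point of [9] needs a supplement. The list there presupposes that a certain sign $\delta_4$ is nonzero, which the definition of $\mathcal F_3$ does not guarantee (Remark 5.6). We prove every entry of that list, add the case $\delta_4=0$, and show that this case is absent on an open and dense subset.

## 2. Notation and preliminary results

For a family $X(t)$ we write $X=\{(z,t)\mid z\in X(t)\}$. We call $X$ *locally bounded* if its part over each compact $t$-interval is bounded. Objects belonging to other data $F'$ or $F^\nu$ carry the same mark. The symbol $\simeq$ means "is homeomorphic to", and lsc means lower semicontinuous. In the implicit function theorem we allow the data, restricted to a compact set, as an additional parameter.

For a symmetric matrix $L$ put
$$\mathcal B(L,E)=\begin{pmatrix}L&E^T\\E&0\end{pmatrix}.$$
This matrix is nonsingular exactly when $E$ has independent rows and the form $L$ is nonsingular on $\ker E$. For $J\subset\{1,\dots,b\}$ let $w_J=(U,(v_k)_{k\in J})$, where the $v_k$ are the components of $V$.

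**Constraint qualifications**

Let $c(x,t)$ be the vector of those constraints of a finite system that are active at a given feasible point, equations included. By the theorem of the alternative, the Mangasarian–Fromovitz condition (MFCQ) fails there if and only if
$$\kappa D_xc=0\quad\text{for some }\kappa\ne0\text{ whose entries at the inequalities are nonnegative.}\tag{2.1}$$
Such a point is a *bifurcation point*. We write $Y_{bp}$ for the bifurcation points of $Y$, and $MF=Y\setminus Y_{bp}$.

Let $Y_0(x,t)=\{y\in Y(t)\mid G(x,y,t)=0\}$. The extended condition (EMFCQ) holds at $(x,t)\in H^{-1}(0)$ if $D_xH$ has independent rows and some $d\in\ker D_xH$ satisfies $D_xG(x,y,t)d>0$ for all $y\in Y_0(x,t)$. As in [9], the notions that follow are used only at parameter values near which the sets $Y(t)$ are uniformly bounded.

By separation and Carathéodory's theorem, (EMFCQ) fails if and only if (2.1) holds for some *frozen system*
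$$c^{\rm fr}=\big(H,\,G(\cdot,y^1,\cdot),\dots,G(\cdot,y^q,\cdot)\big)$$
with distinct $y^j\in Y_0(x,t)$. One can take $0\le q\le n+1$.

We enlarge $M$ to
$$\widetilde M=\{(x,t)\in H^{-1}(0)\mid G(x,y,t)\ge0\text{ for all }y\in MF(t)\}.$$
Let $M_{bp}$ and $\widetilde M_{bp}$ consist of the points of $M$ and $\widetilde M$ at which (EMFCQ) fails. Note that $\widetilde M(t)=M(t)$ whenever $Y_{bp}(t)=\emptyset$.

LEMMA 2.1. (i) *Every point of $MF$ is the centre of arbitrarily small open boxes $B\times T$ (ball times interval) such that all $F'$ sufficiently $C^1$-close to $F$ on the closed box satisfy*
$$Y'\cap\operatorname{cl}(B\times T)\subset MF',\qquad Y'(t)\cap B\neq\emptyset\quad(t\in T).$$

(ii) *Let $(x^\nu,t^\nu)\to(\bar x,\bar t)$. Let a compact set $\hat Y$ contain $Y(\bar t)$ and all $Y^\nu(t^\nu)$, and let $F^\nu\to F$ in $C^1$ near $\{\bar x\}\times\hat Y\times\{\bar t\}$. Then limits of points of $Y^\nu_{bp}(t^\nu)$ lie in $Y_{bp}(\bar t)$. Failure of (EMFCQ) and membership in $\widetilde M$ each pass from $(F^\nu,x^\nu,t^\nu)$ to $(F,\bar x,\bar t)$.*

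*Proof.* Relations (2.1) with $\|\kappa\|=1$ pass to the limit along a subsequence; if frozen indices merge, add their multipliers. This gives the inclusion in (i) and the assertions on $Y_{bp}$ and (EMFCQ).

Let $(\bar y,\bar t)\in MF$. A curve in $\{U(\cdot,\bar t)=0\}$ tangent to a Mangasarian–Fromovitz direction leads to a point of $B$ where $V>0$ and $D_yU$ has independent rows. Solve $U'(y,t)=0$ near that point and shrink $T$. This completes (i).

By (i), each $y\in MF(\bar t)$ is a limit of points of $MF^\nu(t^\nu)$. This gives the assertion on $\widetilde M$. □

In particular, $\widetilde M$ is closed if $Y$ is locally bounded, and $Y(\cdot)$ is lsc wherever $Y_{bp}(t)=\emptyset$.

**The Reduction Ansatz**

Let $\bar x\in M(\bar t)$, let $\bar y\in Y_0(\bar x,\bar t)$, and let $J$ index the inequalities active at $\bar y$. Then $\bar y$ minimizes $G(\bar x,\cdot,\bar t)$ on $Y(\bar t)$. It is a *nondegenerate minimizer* if
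$$w_J=0,\qquad D_yG=\gamma D_yw_J\tag{2.2}$$
holds with $\gamma_k>0$ for $k\in J$, and $\mathcal B(D_y^2(G-\gamma w_J),D_yw_J)$ is nonsingular. The Reduction Ansatz (RA) means that all points of $Y_0(\bar x,\bar t)$ are nondegenerate minimizers.

LEMMA 2.2. *Under (RA) the set $Y_0(\bar x,\bar t)=\{y^1,\dots,y^q\}$ is finite, and there are disjoint closed balls $B_j$ around the $y^j$ with the following properties. Let $(x,t)$ be near $(\bar x,\bar t)$, and let $F'$ be $C^2$-near $F$ with $Y'(t)$ in a fixed compact set.*

- *$G'(x,\cdot,t)$ has a unique minimizer $y^j(x,t)$ on $Y'(t)\cap B_j$. It is nondegenerate and depends continuously on $(x,t,F')$.*
- *On the rest of $Y'(t)$, the function $G'(x,\cdot,t)$ exceeds a fixed positive constant.*
- *The minimal values $g^j(x,t)$ are $C^2$ functions and depend $C^2$-continuously on $F'$.*

*If $\mathcal B_j$ denotes the bordered matrix at the $j$-th minimizer, then, with primes omitted,*
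$$
\begin{gathered}
D_xg^j=D_xG,\qquad D_tg^j=D_t(G-\gamma w_J),\\
D_x^2g^j=D_x^2G-(D^2_{xy}G,\,0)\,\mathcal B_j^{-1}(D^2_{xy}G,\,0)^T.
\end{gathered}\tag{2.3}
$$

*Proof.* Near each active index and its multiplier, (2.2) has a unique solution $(y,\gamma)$. It is $C^1$ in $(x,t)$, continuous in $F'$, and has $y\in Y'(t)$. By linear independence, any nearby local minimizer has multipliers close to the given ones. These are positive on $J$, so the minimizer is this solution.

Hence the compact set $Y_0(\bar x,\bar t)$ is discrete, and so finite. Outside small open balls around its points, $G'$ has a positive lower bound by compactness. At the solutions of (2.2), $G'$ is close to $0$. Thus the minimum over $Y'(t)\cap B_j$ is attained inside the ball, and therefore at that solution.

Differentiating $g^j=G-\gamma w_J$ along the solution gives the first two formulas in (2.3). They show that $g^j\in C^2$. Differentiating (2.2) gives the third. □

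Near $(\bar x,\bar t)$ the set $M$ is therefore described by the *reduced system* $c^{\rm red}=(H,g^1,\dots,g^q)$, and (EMFCQ) is (MFCQ) for this system.

**Bifurcation points**

DEFINITION 2.3. A bifurcation point of a finite system with active constraints $c$ is *nondegenerate* if:

- (N1) the solutions of $\kappa D_xc=0$ form a line, spanned by a vector $\kappa$ with positive entries at the inequalities;
- (N2) the form $D_x^2(\kappa c)$ is nonsingular on $\ker D_xc$;
- (N3) $\kappa D_tc\ne0$.

A point of $M_{bp}$ is *nondegenerate* if (RA) holds, $c^{\rm red}$ satisfies (N1) and (N2), and the frozen system of all active indices satisfies (N3). It is *transversal* if $c^{\rm red}$ satisfies (N3) as well.

Apart from the last notion, this restates [9, Definitions 2.4 and 2.5]. Indeed, at a bifurcation point the rows of $D_{(x,t)}c$ are independent exactly when the relations $\kappa D_xc=0$ form a line and (N3) holds.

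## 3. Local deformation of $Y(t)$

Let $c(x,t)$ be a finite $C^2$ system whose constraints are all active at $(\bar x,\bar t)$ and satisfy (N1) and (N2) there. The results will be applied to $Y$, with $y$ in place of $x$, and to reduced systems.

**Types**

The point has *Type 1* if $c$ contains no inequality, and *Type 2* otherwise. For Type 1 we choose the sign of $\kappa$ so that $\kappa D_tc\ge0$. The type numbers are
$$\delta_1=\dim\ker D_xc,\qquad \delta_4=\operatorname{sign}\kappa D_tc,$$
the number $\delta_2$ of positive eigenvalues of the form in (N2), and, for Type 2, the number $\delta_3$ of inequalities minus one. We abbreviate $k=\delta_2$ and $l=\delta_1-\delta_2$.

Subtype 1a means Type 1 with $kl=0$, and Subtype 2a means Type 2 with $k=0$. The remaining points have Subtype 1b or 2b. A nondegenerate point of $M_{bp}$ has the type and the type numbers of its reduced system. For Type 1 that system equals the frozen one, so $\delta_4=1$.

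Write $c=(c_0,\hat c)$ and $\kappa=(1,\hat\kappa)$, where $c_0$ is an inequality if there is one. For Type 1 this normalization may require changing the sign of an equation. By (N1) and (N2), the matrix $\mathcal B(D_x^2(\kappa c),D_x\hat c)$ is nonsingular. Hence the system
$$\hat c=0,\qquad D_x(c_0+\hat\kappa\hat c)=0\tag{3.1}$$
has a locally unique $C^1$ solution $(x(t),\hat\kappa(t))$. Put
$$\sigma(t)=c_0(x(t),t).$$
Since $\sigma(t)=\kappa c(x(t),t)$, we have $\sigma(\bar t)=0$ and $\sigma'(\bar t)=\kappa D_tc$.

LEMMA 3.1. *In a fixed neighbourhood of $(\bar x,\bar t)$, the bifurcation points are exactly the points $(x(t),t)$ with $\sigma(t)=0$. At each of them all constraints are active and (N1), (N2) hold. The same is true for every system $C^2$-close to $c$, with its own $x(\cdot)$ and $\sigma$.*

*Proof.* Take a unit multiplier of a nearby bifurcation point and extend it by zeros at the inactive constraints. By (N1) it is close to $\pm\kappa/\|\kappa\|$. So all constraints are active, and after normalization (3.1) holds. Conversely, a solution of (3.1) with $\sigma(t)=0$ satisfies (2.1). Conditions (N1) and (N2) persist because the bordered matrix stays nonsingular and the multipliers of the inequalities stay positive. □

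**A normal form**

Let $S$ be the set defined by the constraints in $\hat c$ alone. Let $e$ be the number of inequalities among them, and put $C=\mathbb R^l\times[0,\infty)^e$.

LEMMA 3.2. *There is a $t$-preserving homeomorphism $(x,t)\mapsto(\xi,\zeta,t)$ from a neighbourhood of $(\bar x,\bar t)$ in $S$ onto a neighbourhood of its image $(0,0,\bar t)$ in $\mathbb R^k\times C\times\mathbb R$, such that*
$$c_0=\sigma(t)+\|\xi\|^2-\|\zeta\|^2.\tag{3.2}$$
*For $t=\bar t$, the function $\|\xi\|^2$ is the restriction of a $C^2$ function $\pi_0$ defined near $\bar x$ in $\mathbb R^n$.*

*Proof.* Use the components of $\hat c$ as part of a $t$-dependent $C^2$ coordinate system. Then $S(t)$ becomes a neighbourhood of $0$ in
$$\{(z_1,z_2,z_3)\in\mathbb R^k\times\mathbb R^l\times\mathbb R^e\mid z_3\ge0\}.$$
On $\{z_3=0\}$ we have $c_0=\kappa c$. After a linear change of $(z_1,z_2)$, we therefore have at the base point
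$$D_{(z_1,z_2)}c_0=0,\qquad D^2_{(z_1,z_2)}c_0=\operatorname{diag}(I,-I),\qquad D_{z_3}c_0<0 .$$

Let $z_2^*(z_1,t)$ be the local maximizer of $c_0(z_1,\cdot,0,t)$, and let $\pi(z_1,t)$ be the maximal value. The map $z_2^*$ is $C^1$, and $D\pi=D_{(z_1,t)}c_0$ along it. So $\pi$ is $C^2$, with $D^2_{z_1}\pi=I$ at the base point. Let $z_1^*(t)$ be the local minimizer of $\pi(\cdot,t)$. The point $(z_1^*,z_2^*,0)$ is critical for $c_0$ on $\{\hat c=0\}$. Hence it is $x(t)$, and the minimal value is $\sigma(t)$.

By convexity, $\pi-\sigma$ increases strictly along rays in the variable $d=z_1-z_1^*$. The function $\pi-c_0$ increases strictly along rays in the variable $d=(d_2,z_3)\in C$, where $d_2=z_2-z_2^*$. Indeed, for suitable $\alpha,K>0$ its derivative in the direction $d$ is at least
$$\tfrac12\|d_2\|^2-K\|d_2\|\|z_3\|+\alpha\|z_3\|,$$
which is positive for small $d\ne0$.

For either function $f$, consider the map $d\mapsto\sqrt f\,d/\|d\|$, $0\mapsto0$, with the other variables kept fixed. It is a continuous injection on a compact neighbourhood. By the intermediate value theorem its image is again a neighbourhood. Apply this first to $\pi-c_0$ to define $\zeta$, and then to $\pi-\sigma$ to define $\xi$. This gives (3.2), with $\pi_0=\pi(z_1,\bar t)$. □

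COROLLARY 3.3. *Let $Y_{bp}(\bar t)$ consist of one nondegenerate point. Then $Y(\cdot)$ is lsc at $\bar t$ if and only if this point has Subtype 1b or 2b.*

*Proof.* Lemma 2.1(i) handles the other points of $Y(\bar t)$. Near the bifurcation point, $Y$ is given in the coordinates (3.2) by $c_0=0$ or $c_0\ge0$, and $\sigma$ changes sign at $\bar t$. For Subtypes 1b and 2b there is a solution with $\|\xi\|^2+\|\zeta\|^2\le|\sigma(t)|$ for every nearby $t$. For Subtypes 1a and 2a there is no solution on one side of $\bar t$. □

## 4. Genericity and the set BAP

Let $\Sigma$ be the disjoint union of $Y_{bp}$ and $\widetilde M_{bp}$. If a point of $\widetilde M_{bp}$ is the only point of $\Sigma$ over $t$, then $\widetilde M(t)=M(t)$, so the point lies in $M_{bp}$. We call $F$ *elementary* if over each $t$ there is at most one point of $\Sigma$, and this point is nondegenerate.

**The Genericity Theorem**

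LEMMA 4.1. *Let $Z$ be a second countable smooth manifold of dimension $d$, and let $\mathcal P$ be a finite-dimensional vector space. Let $E:Z\times\mathcal P\to\mathbb R^e$ be $C^1$, with every $E(z,\cdot)$ affine and onto. Let $\Delta:Z\times\mathcal P\to\mathbb R$ be continuous. Assume one of the following:*

- *$e>d$;*
- *$e=d$, and for almost every $z$ the restriction of $\Delta(z,\cdot)$ to $\{E(z,\cdot)=0\}$ is a nonzero polynomial.*

*Then, for almost every $P$, the functions $E(\cdot,P)$ and $\Delta(\cdot,P)$ have no common zero.*

*Proof.* Locally in $z$, split $P=(P_1,P_2)$ with $P_1\in\mathbb R^e$ so that $E=0$ reads $P_1=\phi(z,P_2)$ with $\phi\in C^1$. The exceptional $P$ form the image of $\{\Delta=0\}$ under the $C^1$ map $(z,P_2)\mapsto(\phi(z,P_2),P_2)$.

If $e>d$, the domain of this map has smaller dimension than $\mathcal P$. If $e=d$, the dimensions agree and $\{\Delta=0\}$ is a null set by Fubini's theorem. In both cases the image is a null set, because the map is locally Lipschitz. Countably many such charts cover $Z$. □

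THEOREM 4.2. *Let $2\le p\le\infty$. There is a countable intersection of $C^p_s$-open and dense subsets of $C^p$ on which $F$ is elementary and all points of $M_{bp}$ are transversal.*

For $p=\infty$ this contains [9, Theorem 4.1 and Remark 4.2].

*Proof. Step 1: the equations.* A *system* has the unknown $t$ and finitely many blocks of the following kinds.

| Block | Fixed choices | Unknowns | Equations |
|---|---|---|---|
| Y | a set $J$ | $y$, unit vector $\gamma$ | $w_J=0,\ \gamma D_yw_J=0$ |
| K | a set $J$ and an M-block, with point $x$ | $y$, vector $\gamma$ | (2.2) at $(x,y,t)$ |
| M | $q\ge0$ Y- or K-blocks, with points $y^1,\dots,y^q$ | $x$, unit vector $\kappa$ | $c^{\rm fr}=0,\ \kappa D_xc^{\rm fr}=0$ |

The points $y$ of different blocks are required to be distinct, and so are the points $x$. No signs are imposed on the multipliers. The unknowns range over a manifold $Z$, and there are countably many systems.

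A K-block has as many equations as unknowns. A Y-block or an M-block has one equation more, and we call these blocks *critical*. Taking $t$ into account,
$$\text{number of equations}-\dim Z=\text{number of critical blocks}-1.$$

Replace $F$ by $F+P$, where $P$ ranges over the space $\mathcal P$ of polynomial data of a fixed large degree. By Hermite interpolation, the 2-jets of $F+P$ at the points of any $z\in Z$ can be prescribed freely. The equations form a $C^1$ map $E(z,P)$ that is affine in $P$.

The map $E(z,\cdot)$ is onto, because each group of equations has jet coordinates of its own. The function values control $w_J=0$ and $c^{\rm fr}=0$. The remaining equations of a Y-, K- or M-block are controlled by $D_yw_J$, $D_yG$ or $D_xc^{\rm fr}$, respectively.

*Step 2: three conditions.* Call a system *simple* if it is a single Y-block, or a single M-block together with K-blocks for its $q$ indices. We claim that, for a given system, each of the following holds for almost all $P$.

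(A) If the system has at least two critical blocks, it has no solution.

(B) If the system is simple, no multiplier of a solution has a zero entry.

(C) Suppose that the system is simple, and that its multiplier vectors have length at most $r+1$ in a Y-block, $r$ in a K-block and $n+1$ in an M-block. Put $c=w_J$ if the critical block is a Y-block, and then read $y$ for $x$. Put $c=c^{\rm red}$ if it is an M-block, with derivatives defined by (2.3). Let $\hat c$ be $c$ without its first component $c_0$. Then at every solution
$$\det\mathcal B(D_x^2(\kappa c),D_x\hat c)\neq0,\qquad\kappa D_tc\neq0,$$
where $\kappa$ is the multiplier of the critical block. For an M-block, moreover, all $\det\mathcal B_j\ne0$ and $\kappa D_tc^{\rm fr}\ne0$.

Condition (A) is Lemma 4.1 with $\Delta=0$. For (B), let $\Delta$ be the product of all multiplier entries.

For (C), let $\Delta$ be the product of the listed quantities, multiplied by a power of $\prod_j\det\mathcal B_j$ that clears denominators. It is a polynomial in the multipliers and the 2-jets. For each $z$ with $\kappa_0\ne0$ we must find jets with $E=0$ and $\Delta\ne0$.

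Take all function values zero. In each K-block let $D_yw_J$ have independent rows, let the other derivatives of $w_J$ vanish, and take
$$D_yG=\gamma D_yw_J,\qquad D^2_yG=I,\qquad D^2_{xy}G=0.$$
Then $\mathcal B_j$ is nonsingular, and by (2.3) the frozen and reduced systems have the same derivatives $D_x$, $D_t$, $D^2_x$. In the critical block let $D_x\hat c$ have independent rows. Choose the derivatives of $c_0$ so that $\kappa D_xc=0$, $\kappa D_tc=1$ and $D^2_x(\kappa c)=I$. These jets are as required.

*Step 3: the strong topology.* Fix one of the pairs $(E,\Delta)$ above and a compact set $K\subset Z$. The data for which $E$ and $\Delta$ have no common zero in $K$ form an open set. This set is also dense. To see this, multiply $P$ by a fixed compactly supported smooth function that equals $1$ near all points occurring in $K$, and let $P\to0$ outside the exceptional null set. Exhausting each $Z$ by countably many compact sets, we obtain (A), (B) and (C) for all systems on a countable intersection of open and dense sets.

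*Step 4: conclusion.* Let $F$ lie in this intersection. From now on $J$ is always the full active set of the point $y$ concerned.

A point of $Y_{bp}$ solves a Y-block. A point $(x,t)\in\widetilde M_{bp}$ solves an M-block with indices $y^j\in Y_0(x,t)$. Each $y^j$ lies in $Y_{bp}(t)$ or in $MF(t)$. In the second case it is a local minimizer of $G(x,\cdot,t)$ on $Y(t)$, since $MF(t)$ is open in $Y(t)$. It then solves a K-block by the Karush–Kuhn–Tucker theorem.

Two points of $\Sigma$ over one $t$ would thus solve a system with at least two critical blocks; an index that occurs twice receives only one block. This contradicts (A). Hence each point of $\Sigma$ is alone over its $t$ and solves a simple system, with nonnegative multipliers at all inequalities.

By (B) these multipliers are positive. For a point $(x,t)$ we also have $Y_0(x,t)=\{y^1,\dots,y^q\}$, since a further index could be added with entry $0$ in $\kappa$.

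The multiplier of a K-block is unique, and that of the critical block is unique up to sign. Otherwise an affine, respectively a normalized linear, combination of two multipliers would have a zero entry, contrary to (B). Uniqueness gives the bounds on the lengths in (C). Now (C) supplies the remaining requirements of Definition 2.3, including transversality. □

**The sets CUSC and BAP**

In [9], $(U,V)\in\mathrm{CUSC}$ means that $Y(\cdot)$ is compact-valued and upper semicontinuous. Since $Y$ is closed, this says that $Y$ is locally bounded.

The data $F$ belong to BAP if $Y$ is locally bounded and there is an *admissible* set $\mathcal O$. This is an open, locally bounded set $\mathcal O\supset\operatorname{cl}M$ for which there are a continuous function $\varepsilon:\mathbb R\to(0,1]$ and points $\hat y(x,t)$, for $(x,t)\in H^{-1}(0)\setminus\mathcal O$, such that:

- $G(x,\cdot,t)<0$ on the closed ball of radius $\varepsilon(t)$ around $\hat y(x,t)$;
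- the closure of the set of all pairs $(\hat y(x,t),t)$ lies in $MF$.

Every admissible set contains $\widetilde M$. The next lemma gives a converse, together with the openness of BAP.

LEMMA 4.3. *Let $F\in\mathrm{BAP}$, and let $\mathcal O\supset\widetilde M$ and $\mathcal U\supset Y$ be open and locally bounded. Then every $F'$ in some $C^1_s$-neighbourhood of $F$ satisfies $Y'\subset\mathcal U$ and belongs to BAP, with $\mathcal O$ admissible.*

*Proof.* Outside $\mathcal U$ the continuous function $\|U\|+\sum_k\max(0,-v_k)$ is positive. This persists in a strong neighbourhood, and so $Y'\subset\mathcal U$.

Let $\mathcal O_0,\varepsilon,\hat y$ be as in the definition of BAP. For an open ball $B$, let $2B$ be the concentric closed ball of twice the radius. We choose boxes $B_\alpha\times T_\alpha$ as in Lemma 2.1(i), with $T_\alpha$ of length at most $1$, such that for every $(x,t)\notin\mathcal O$
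$$H(x,t)\ne0,\quad\text{or}\quad G(x,\cdot,t)<0\text{ on }2B_\alpha\text{ for some }\alpha\text{ with }t\in T_\alpha.\tag{4.1}$$

Finitely many boxes suffice over each interval $[i,i+1]$, $i\in\mathbb Z$. First cover the compact closure of the pairs $(\hat y,t)$ over this interval by boxes of radius less than $\frac13\min_{[i,i+1]}\varepsilon$. This handles the points outside $\mathcal O_0$. The remaining zeros of $H$ lie in $H^{-1}(0)\cap\operatorname{cl}\mathcal O_0\setminus\mathcal O$, which is compact over the interval and misses $\widetilde M$. Each point of that set has $G(x,y,t)<0$ for some $y\in MF(t)$. A small box around $(y,t)$ then handles a neighbourhood of the point, and finitely many such neighbourhoods cover the set.

Each alternative in (4.1) holds locally with a positive margin. So (4.1) persists in a strong neighbourhood of $F$. The conclusions of Lemma 2.1(i) persist for all the boxes at once, since the family is locally finite.

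For such $F'$, take $\hat y'(x,t)\in Y'(t)\cap B_\alpha$ with $\alpha$ as in (4.1). Take a continuous $\varepsilon':\mathbb R\to(0,1]$ that is at most the radius of $B_\alpha$ on $T_\alpha$. The pairs $(\hat y',t)$ lie in the closed subset $Y'\cap\bigcup_\alpha\operatorname{cl}(B_\alpha\times T_\alpha)$ of $MF'$. Both listed conditions follow. They imply $\widetilde M'\subset\mathcal O$, and $\operatorname{cl}M'\subset\widetilde M'$ because $\widetilde M'$ is closed. □

## 5. Deformation of $M(t)$

Following [9], let $\mathcal F_3$ consist of the $F\in C^2\cap\mathrm{BAP}$ such that:

1. all points of $M_{bp}$ are nondegenerate;
2. all points of $Y_{bp}$ are nondegenerate;
3. $|M_{bp}(t)|+|Y_{bp}(t)|\le1$ for all $t$;
4. for some admissible $\mathcal O$, the set $\operatorname{cl}\mathcal O$ misses
$$A=\{(x,t)\in H^{-1}(0)\mid\text{(EMFCQ) fails at }(x,t)\text{ and }Y_{bp}(t)\ne\emptyset\}.$$

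Let $\mathcal F_3^*$ be the subset on which all points of $M_{bp}$ are transversal.

THEOREM 5.1. *$\mathcal F_3$ is the set of elementary data in $C^2\cap\mathrm{BAP}$. Both $\mathcal F_3$ and $\mathcal F_3^*$ are $C^2_s$-open and dense in $C^2\cap\mathrm{BAP}$.*

*Proof. Characterization.* Condition 4 implies $A\cap\widetilde M=\emptyset$. Conversely, $A$ and $\widetilde M$ are closed by Lemma 2.1. If they are disjoint, then $\widetilde M$ has a locally bounded open neighbourhood whose closure misses $A$. This neighbourhood is admissible by Lemma 4.3.

So condition 4 says that $\widetilde M_{bp}(t)=\emptyset$ whenever $Y_{bp}(t)\ne\emptyset$. For all other $t$ we have $\widetilde M_{bp}(t)=M_{bp}(t)$. The characterization follows.

*Density.* BAP is open by Lemma 4.3. Apply Theorem 4.2 with $p=2$ and the Baire property.

*Openness.* Let $F\in\mathcal F_3$, and work inside a neighbourhood given by Lemma 4.3. Then $Y'\subset\mathcal U$ and $\widetilde M'\subset\mathcal O$. For $i\in\mathbb Z$ let $D_i$ be the product of $[i-1,i+2]$ with closed balls in $x$ and $y$ whose interiors contain the closures of the corresponding slices of $\mathcal O$ and $\mathcal U$. The family $(D_i)$ is locally finite. It therefore suffices to show that all $F'$ sufficiently $C^2$-close to $F$ on $D_i$ are elementary over $[i,i+1]$.

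Suppose not. Then there are $F^\nu\to F$ in $C^2$ on $D_i$ and $t^\nu\to\bar t$ in $[i,i+1]$ such that $\Sigma^\nu$ has over $t^\nu$ either two points or a single degenerate point. By Lemma 2.1, along a subsequence these points converge to the unique point of $\Sigma$ over $\bar t$.

If that point lies in $Y_{bp}$, apply Lemma 3.1 to the constraints of $Y^\nu$. If it lies in $M_{bp}$, then $Y^\nu_{bp}(t^\nu)=\emptyset$ for large $\nu$, by Lemma 2.1. The points then belong to $M^\nu_{bp}$, and we apply Lemma 3.1 to the reduced systems of Lemma 2.2.

In both cases there is, for large $\nu$, only one such point over $t^\nu$. It satisfies (N1) and (N2), and (RA) where this is required. Its multipliers and active indices converge, so (N3) persists too. This is a contradiction. If $F\in\mathcal F_3^*$, then (N3) also persists for the reduced system. □

**Stability**

LEMMA 5.2. *Let $Y(t)$ and $M(t)$ be uniformly bounded for $t$ near $\bar t$. Let $Y(\cdot)$ be lsc at $\bar t$, and let (EMFCQ) hold on $M(\bar t)$. Then $M(\bar t)$ is a topological manifold with boundary, and $M(t)\simeq M(\bar t)$ for all $t$ near $\bar t$.*

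*Proof.* Put $\varphi_t(x)=\min\big(\{1\}\cup G(x,Y(t),t)\big)$. Each $\varphi_t$ is continuous. Since $Y(\cdot)$ is upper and lower semicontinuous at $\bar t$, we have $\varphi_t\to\varphi_{\bar t}$ locally uniformly as $t\to\bar t$. Consequently $M(t)$ lies in any given neighbourhood of $M(\bar t)$ for $t$ near $\bar t$.

*Step 1: the equations.* Near $M(\bar t)\times\{\bar t\}$ the field $-D_xH^T(D_xH\,D_xH^T)^{-1}D_tH$ is $C^1$. Cut it off outside a compact neighbourhood and integrate it from time $\bar t$. We obtain diffeomorphisms $\Psi_t$ with $H(\Psi_t(x),t)=H(x,\bar t)$ for $x$ near $M(\bar t)$ and $t$ near $\bar t$. After composing $G$ with $\Psi_t$ we may assume that
$$M(t)=\{x\in N\mid\varphi_t(x)\ge0\}$$
for a fixed $C^2$ manifold $N$. The functions $G$ and $D_xG$ remain continuous.

*Step 2: a collar.* The set $\Gamma=\{x\in N\mid\varphi_{\bar t}(x)=0\}$ is compact. By (EMFCQ) and a partition of unity, there is a compactly supported $C^1$ vector field $X$ on $N$ with $D_xG(x,y,\bar t)X(x)>0$ for $x\in\Gamma$ and $y\in Y_0(x,\bar t)$. Let $\psi_s$ be its flow.

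By compactness there is a neighbourhood $W$ of $\Gamma$ such that, for $x\in W$ and $t$ near $\bar t$, we have $\varphi_t(x)<1$ and $D_xG(x,y,t)X(x)>0$ at every minimizer $y$. For such $y$ and small $s>0$,
$$\varphi_t(\psi_{-s}x)\le G(\psi_{-s}x,y,t)<\varphi_t(x).$$
Thus on any compact orbit segment in $W$, the minimum of $\varphi_t$ is attained only at the initial point. Hence $\varphi_t$ increases strictly along orbits in $W$.

Choose $\varepsilon>0$ with $\psi_s(\Gamma)\subset W$ for $|s|\le2\varepsilon$. By monotonicity, $(x,s)\mapsto\psi_sx$ embeds $\Gamma\times[-\varepsilon,\varepsilon]$ in $N$. The image $R$ of $\Gamma\times(-\varepsilon,\varepsilon)$ is open, because a sign change of $\varphi_{\bar t}$ persists on nearby orbits. In a flow box at a point of $\Gamma$, the set $M(\bar t)$ is the epigraph of a continuous function. So it is a manifold with boundary $\Gamma$.

*Step 3: the homeomorphism.* On a compact neighbourhood of $M(\bar t)$ in $N$, the function $\varphi_{\bar t}$ is bounded away from zero outside $R$. Hence $M(t)\setminus R=M(\bar t)\setminus R$ for $t$ near $\bar t$.

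For such $t$ and all $x\in\Gamma$ we also have $\varphi_t(\psi_{-\varepsilon}x)<0<\varphi_t(\psi_\varepsilon x)$. So $s\mapsto\varphi_t(\psi_sx)$ has exactly one zero $\tau(x)\in(-\varepsilon,\varepsilon)$, and $\tau$ is continuous. On each orbit segment map $[0,\varepsilon]$ affinely onto $[\tau(x),\varepsilon]$, and use the identity outside $R$. This is a continuous bijection from the compact set $M(\bar t)$ onto $M(t)$. □

**Passing a bifurcation point**

We write $D^k$ for the closed $k$-ball and $S^{k-1}$ for its boundary, with $S^{-1}=\emptyset$. A *$(k,l)$-surgery* on a manifold replaces a copy of $S^{k-1}\times D^l$ in its interior by $D^k\times S^{l-1}$, glued along $S^{k-1}\times S^{l-1}$.

LEMMA 5.3. *Let $F\in\mathcal F_3$ and $(\bar x,\bar t)\in M_{bp}$, and let $\sigma,k,l$ belong to the reduced system. There are sets $M_+$ and $M_-$ such that $M(t)\simeq M_\pm$ whenever $t$ is near $\bar t$ and $\pm\sigma(t)>0$. For Type 1, $M_+$ arises from $M_-$ by a $(k,l)$-surgery. For Type 2, $M_+$ deformation retracts onto $M_-$ with a $k$-cell attached.*

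*Proof. Step 1: a second parameter.* Let $\Omega$ be a bounded open neighbourhood of $\bar x$ on which Lemmas 2.2 and 3.2 apply. In the coordinates of Lemma 3.2 at $t=\bar t$, choose $\rho>0$ so small that the whole box
$$Q=\{(\xi,\zeta)\in\mathbb R^k\times C\mid\|\xi\|^2\le\rho,\ \|\zeta\|^2\le2\rho\}$$
represents a subset of $S(\bar t)\cap\Omega$.

Take smooth functions $\beta$ and $\omega$ with values in $[0,1]$. Let $\beta$ have compact support in $\Omega$ and equal $1$ near $Q$. Let $\omega=1$ on $(-\infty,\rho/4]$ and $\omega=0$ on $[\rho/2,\infty)$. Then $\chi=\beta\cdot(\omega\circ\pi_0)$ is a $C^2$ function on $\mathbb R^n$ that equals $1$ near $\bar x$.

We add $s\chi$ to the constraint $c_0$. For Type 1 this modifies one component of $H$. For Type 2, say with $c_0=g^1$, we replace $G$ by $G+s\chi(x)\eta(y)$, where the smooth bounded function $\eta$ is $1$ on $B_1$ and $0$ on the other balls $B_j$. Call the resulting feasible set $M(t,s)$. It agrees with $M(t)$ outside the support of $\chi$. For $(t,s)$ near $(\bar t,0)$, its reduced system on $\Omega$ is $(c_0+s\chi,\hat c)$.

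*Step 2: exchanging $t$ for $s$.* For $t$ near $\bar t$ we have $Y_{bp}(t)=\emptyset$, so $Y(\cdot)$ is lsc. By Lemma 2.1(ii), the points of $M(t,s)$ that violate (EMFCQ) tend to $\bar x$ as $(t,s)\to(\bar t,0)$. Near $\bar x$ we have $\chi=1$. Lemma 3.1 therefore shows that such points occur only if $\sigma(t)+s=0$.

Fix a small $\varepsilon>0$, and then a small interval around $\bar t$ on which $|\sigma|<\varepsilon$. If $t$ lies in this interval and $\pm\sigma(t)>0$, then $\sigma+s$ has no zero on the two segments
$$(t,0)\longrightarrow(t,\pm\varepsilon)\longrightarrow(\bar t,\pm\varepsilon).$$
By Lemma 5.2 the homeomorphism type is constant along each segment. Thus $M(t)\simeq M_\pm:=M(\bar t,\pm\varepsilon)$.

*Step 3: the formula.* We may assume that $\varepsilon<\rho$ and that the functions $f_\pm(\theta)=\theta\pm\varepsilon\omega(\theta)$ are strictly increasing. They map $[0,\rho]$ onto $[\pm\varepsilon,\rho]$.

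Consider a point of $S(\bar t)\cap\Omega$ outside $Q$. If $\|\xi\|^2>\rho$, then $\chi=0$ there. Otherwise $c_0<-\rho$, and the point lies in neither of $M_\pm$. Hence
$$M_+\setminus Q=M_-\setminus Q.$$
By (3.2),
$$M_\pm\cap Q=\{(\xi,\zeta)\in\mathbb R^k\times C\mid\|\xi\|^2\le\rho,\ \|\zeta\|^2\le f_\pm(\|\xi\|^2)\},\tag{5.1}$$
with equality in the last condition for Type 1. Since $f_\pm\le\rho$ on $[0,\rho]$, these pieces meet the closure of the common outer part only where $\|\xi\|^2=\rho$.

*Type 1.* Here $C=\mathbb R^l$. Formula (5.1) gives homeomorphisms
$$
\begin{aligned}
M_-\cap Q&\to S^{k-1}\times D^l,&(\xi,\zeta)&\mapsto(\xi/\|\xi\|,\ \zeta/\sqrt\rho),\\
M_+\cap Q&\to D^k\times S^{l-1},&(\xi,\zeta)&\mapsto(\xi/\sqrt\rho,\ \zeta/\|\zeta\|).
\end{aligned}
$$
They agree on the common boundary $\|\xi\|^2=\|\zeta\|^2=\rho$. No inequality is active in $\Omega$, so both pieces lie in the interior of their manifolds. This is a $(k,l)$-surgery.

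*Type 2.* Here $M_-\subset M_+$. The set $D=\{(\xi,0)\in Q\mid f_-(\|\xi\|^2)\le0\}$ is a $k$-ball in $M_+$ that meets $M_-$ exactly in its boundary. On $M_+\cap Q$, keep $\xi$ fixed and shrink $\zeta$ linearly along its ray to the length
$$\min\Big\{\|\zeta\|,\ \sqrt{\max\{0,f_-(\|\xi\|^2)\}}\Big\}.$$
This homotopy fixes $(M_-\cap Q)\cup D$ and all points with $\|\xi\|^2\ge\rho/2$. Extended by the identity, it is a deformation retraction of $M_+$ onto $M_-\cup D$. □

**Summary**

THEOREM 5.4. *Let $F\in\mathcal F_3$ and $t_1<t_2$. Suppose that $M_{bp}$ and $Y_{bp}$ together have at most one point over $[t_1,t_2]$, and that such a point lies over some $\bar t\in(t_1,t_2)$. Then the following table applies. Case 5′ does not occur for $F\in\mathcal F_3^*$.*

| Case | Bifurcation point | Conclusion |
|---|---|---|
| 1 | none | $M(t_1)\simeq M(t_2)$. |
| 2 | in $Y_{bp}$, Subtype 1a or 2a | $Y(\cdot)$ is not lsc at $\bar t$. Every change described in Example 1.1 occurs for some such $F$. |
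| 3 | in $Y_{bp}$, Subtype 1b or 2b | $M(t_1)\simeq M(t_2)$. |
| 4 | in $M_{bp}$, Type 1 | Up to homeomorphism, $M(t_2)$ arises from $M(t_1)$ by replacing $S^{\delta_2-1}\times D^{\delta_1-\delta_2}$ with $D^{\delta_2}\times S^{\delta_1-\delta_2-1}$. |
| 5 | in $M_{bp}$, Type 2, $\delta_4=\pm1$ | For $\delta_4=1$, $M(t_2)$ has the homotopy type of $M(t_1)$ with a $\delta_2$-cell attached. For $\delta_4=-1$, interchange $t_1$ and $t_2$. |
| 5′ | in $M_{bp}$, Type 2, $\delta_4=0$ | One of the two conclusions of Case 5 holds, or $M(t_1)\simeq M(t_2)$. |

*Proof.* The sets $M$ and $Y$ are locally bounded. By Lemma 2.1(i) and Lemma 5.2, the homeomorphism type of $M(t)$ is locally constant at every parameter value without a bifurcation point. This gives Case 1. Corollary 3.3 extends the argument to Case 3, and it gives the first assertion of Case 2. The second assertion is verified in Remark 5.5.

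In the remaining cases we may move $t_1$ and $t_2$ as close to $\bar t$ as we wish. By Lemma 3.1, $\sigma(t_1)$ and $\sigma(t_2)$ are then nonzero, so Lemma 5.3 applies to both. If $\delta_4=\operatorname{sign}\sigma'(\bar t)$ is nonzero, their signs are $-\delta_4$ and $\delta_4$. This gives Cases 4 and 5. If $\delta_4=0$, the signs are opposite or equal, which gives Case 5′. □

REMARK 5.5. The data of Example 1.1 lie in BAP: take $\hat y=3$, $\varepsilon=1$ and $\mathcal O=B\times\mathbb R$, where $B$ is an open ball containing $\{f_0\ge0\}$. The assumptions on $f_0$ and $f_1$ give $\widetilde M_{bp}=\emptyset$. The only point of $Y_{bp}$ is $(0,0)$, where $D_tV=8$ and $D^2_yV=-16$. It is nondegenerate and of Subtype 2a. By Theorem 5.1, $F\in\mathcal F_3$.

REMARK 5.6. Case 5′ cannot be omitted for $\mathcal F_3$. The definition in [9] imposes (N3) on the frozen system, while by (2.3) $D_tg^j$ may differ from $D_tG$. For an example, take $n=r=1$, $m=a=0$ and
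$$v_1=y+t-t^2,\qquad v_2=1-v_1,\qquad G=y+t-x^2.$$
Then $Y_{bp}=\emptyset$, $g^1=t^2-x^2$ and $M(t)=[-|t|,|t|]$. The data lie in BAP, with $\mathcal O=\{x^2<t^2+2\}$, $\hat y=t^2-t+\frac12$ and $\varepsilon=\frac12$. The only bifurcation point is $(0,0)$. It is nondegenerate, with $D_tG=1$, so $F\in\mathcal F_3$. But $\delta_4=0$, and no cell is attached in either direction.
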